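# BetUCB: Second-Order Optimal Multi-Armed Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed sequential testing, a statistician samples one of $K$ data sources per round and tries to reject, at level $\alpha$, the hypothesis that all of them are null. Existing tests reach expected rejection time $(1+o(1))\log(1/\alpha)/D^*$, where $D^*$ is the evidence rate of the best source. This first-order guarantee does not reveal the cost of finding that source. We determine the missing term for nonparametric hypotheses about bounded vector means. On a fixed instance, our test BetUCB has excess time at most $(c+o(1))\log\log(1/\alpha)/D^*$, where $c$ is an explicit exploration constant plus half a dimension. No consistent test improves on $c$ outside a null set of instances. We also prove that the minimax excess over instances with $D^*\ge\underline D$, in units of $1/D^*$, is of order $\sqrt{K\log(1/\alpha)}+K+\log\log(1/\underline D)$. One sampling rule and one wealth process, both independent of $\alpha$, attain the two bounds.

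## 1 Introduction

A trial with several dosages, or an audit with several user groups, often asks whether *any* source departs from its null hypothesis. The experimenter must decide where to sample and how to turn the samples into evidence. The study of such problems goes back to Chernoff (1959).

Sandoval, Waudby-Smith and Jordan (2026) treat this problem in the nonparametric betting framework. They show that a test can match an oracle that knows the best source, to first order as $\alpha\to0$. Their limit depends neither on $K$ nor on the inferior sources, so it cannot separate careful exploration from wasteful exploration. Classical second-order results cover finitely many simple hypotheses (Keener, 1984) or a single parametric source (Pollak, 1978). Appendix A reviews this literature. With adaptive sampling and composite alternatives, two questions have, to our knowledge, remained open. What is the exact second-order term? How many sources, and how weak a signal, can be tolerated before first-order optimality fails?

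We resolve both questions for bounded means.

- We construct BetUCB and bound its $\log\log(1/\alpha)$ coefficient by an explicit constant (Theorem 4.1). We prove that the constant is optimal among all consistent tests, whether or not they are based on betting (Theorem 4.2).

- We prove a nonasymptotic bound for the same test (Theorem 5.1), with a lower bound of the same order in the number of sources, the level and the signal strength (Theorem 5.2). In particular, adapting to an unknown signal strength costs one iterated logarithm in total, however many sources there are.

## 2 Preliminaries

**Testing by Betting** Let $\mathcal X\subset\mathbb R^d$ be a compact set whose convex hull is a polytope with the origin in its interior. Let $\mathcal C$ be a polyhedral cone with nonempty interior. A distribution $P$ on $\mathcal X$ is *null* if $\mathbb E_P\langle\lambda,X\rangle\le0$ for all $\lambda\in\mathcal C$.

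With $\mathcal X=[-\mu_0,1-\mu_0]$, the cones $[0,\infty)$ and $\mathbb R$ give the one-sided and two-sided tests of a bounded mean. A vector of bounded e-values is covered by subtracting $1$ from each coordinate and taking $\mathcal C=[0,\infty)^d$.

A bet $\lambda$ multiplies the wealth by $g_\lambda(x)=1+\langle\lambda,x\rangle$. The admissible bets form the $d$-dimensional polytope
$$\Lambda=\{\lambda\in\mathcal C:\ g_\lambda\ge0\text{ on }\mathcal X\}.$$
Fix $B\ge3$ such that $g_\lambda\le B$ for all $\lambda\in\Lambda$. The *growth rate* of a distribution $Q$ is
$$D(Q)=\max_{\lambda\in\Lambda}\mathbb E_Q\log g_\lambda(X)\in[0,\log B].$$
It vanishes exactly when $Q$ is null. Let $\lambda_Q$ be a maximizer, and let $s(Q)$ be the dimension of the face of $\Lambda$ whose relative interior contains $\lambda_Q$.

**Multi-Armed Tests** An instance $\nu=(Q_1,\dots,Q_K)$ consists of $K\ge2$ arbitrary distributions on $\mathcal X$. The $n$-th pull of arm $a$ reveals $X_{a,n}\sim Q_a$, and these variables are independent. A test consists of a sampling rule $(A_t)$ and a stopping time $\tau$ at which it rejects. Both may be randomized. The test has *level* $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ whenever every arm is null. Every other instance is an *alternative*.

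**Notations:** Throughout, $b=\log(1/\alpha)$ and $\log_+x=\max\{\log x,0\}$. We write
$$D_a=D(Q_a),\quad \lambda_a=\lambda_{Q_a},\quad \ell_a=\log g_{\lambda_a},\quad D^*=D_{a^*}=\max_aD_a,\quad \Delta_a=D^*-D_a .$$
The number of pulls of $a$ in the first $t$ rounds is $N_a(t)$. The empirical distribution of its first $n$ observations is $\hat Q_{a,n}$, and $\hat D_{a,n}=D(\hat Q_{a,n})$. Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and $B$ and may change from line to line.

## 3 Stopping Time Regret for Multi-Armed Testing

For a level-$\alpha$ test and an alternative $\nu$, define the normalized *stopping time regret*
$$\mathrm{Reg}_\alpha(\nu)=D^*\,\mathbb E_\nu[\tau]-b .$$
Hou et al. (2025) introduced stopping time regret for speculative decoding and expressed it as a gap-weighted count of pulls. In testing, their decomposition acquires a second term, because the right bets are unknown.

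By Lemma C.1, each arm can be written as $dQ_a=g_{\lambda_a}dP_a$ with $P_a$ null. Fix such distributions. Let $\mathbb M$ be the law of the stopped history under $(P_1,\dots,P_K)$, conditioned on $\tau<\infty$.

**Proposition 3.1.** *Every level-$\alpha$ test with $\mathbb E_\nu\tau<\infty$ satisfies*
$$\mathrm{Reg}_\alpha(\nu)=\underbrace{\sum_a\Delta_a\mathbb E_\nu N_a(\tau)}_{\text{exploration}}+\underbrace{\sum_aD_a\mathbb E_\nu N_a(\tau)-b}_{\text{redundancy}}. \tag{1}$$
*The redundancy is at least $\mathrm{KL}(\mathbb P_\nu,\mathbb M)\ge0$, where $\mathbb P_\nu$ is restricted to the stopped history. Moreover, $\mathbb P_\nu(\tau\le n)\le\alpha B^n$ for all $n$. A test that knows $\nu$ can achieve $\mathrm{Reg}_\alpha(\nu)\le\log B$.*

The proof is in Appendix B.1.

**Question:** *How small can $\mathrm{Reg}_\alpha(\nu)$ be when $\nu$ is unknown?*

**Interpretation.** By Proposition 3.1, $\mathrm{Reg}_\alpha(\nu)/D^*$ is the number of samples spent beyond the best oracle test, up to $\log B/D^*$. First-order optimality is the statement $\mathrm{Reg}_\alpha(\nu)=o(b)$. Section 4 keeps $\nu$ fixed as $\alpha\to0$. Section 5 lets the number of arms, the gaps and $D^*$ vary with $\alpha$.

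## 4 Fixed Instances

For a distribution $Q$ and a rate $u$, let
$$\mathcal K(Q,u)=\inf\{\mathrm{KL}(Q,Q'):\ D(Q')\ge u\}.$$
For an alternative with a unique best arm, define, with $1/\infty=0$,
$$c(\nu)=\frac{s(Q_{a^*})}{2}+\sum_{a\ne a^*}\frac{\Delta_a}{\mathcal K(Q_a,D^*)}.$$

### 4.1 Upper Bound for Fixed Instances

**Algorithm Design** The wealth combines two kinds of portfolios. Let $\pi$ be the equal mixture of the uniform distributions on the nonempty faces of $\Lambda$, and put
$$W_t^{\mathrm F}=\prod_a\int\prod_{i\le N_a(t)}g_\lambda(X_{a,i})\,\pi(d\lambda).$$
For $k\ge0$, let $\pi_{a,k}$ be the distribution on $\Lambda$ with density proportional to $\prod_{i\le2^k}\sqrt{g_\lambda(X_{a,i})}$, and put
$$W_t^{(k)}=\prod_a\int\prod_{2^k<i\le N_a(t)}g_\lambda(X_{a,i})\,\pi_{a,k}(d\lambda).$$
The factor of arm $a$ equals $1$ while $N_a(t)\le2^k$. Thus $W^{(k)}$ spends $2^k$ observations of each arm on building a prior, and bets only afterwards. The total wealth is
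$$W_t=\frac12W_t^{\mathrm F}+\sum_{k\ge0}\frac{W_t^{(k)}}{2(k+1)(k+2)}. \tag{2}$$
All arms share the index $k$, so the cost of guessing the signal strength is paid once.

The sampling rule uses two upper confidence bounds on the growth rate:
$$U_{a,n}(t)=\max\big\{D(Q):\ n\,\mathrm{KL}(\hat Q_{a,n},Q)\le\log\big((n+1)\,t\log^2t\big)\big\},$$
$$V_{a,n}(t)=\bigg(\sqrt{\hat D_{a,n}}+\sqrt{\frac{16B}{n}\log_+\frac t{Kn}}\bigg)^2 .$$
These are analogues of the KL-UCB and MOSS indices. The first yields the exact constant and the second yields the minimax rate.

> **Algorithm 1: BetUCB**
>
> **Inputs:** level $\alpha$, number of arms $K$, the sets $\mathcal X$ and $\mathcal C$.
>
> **Procedures:** For $t=1,2,\dots$:
> 1. If $t\le K$, set $A_t=t$. Otherwise choose $A_t$ to maximize $\min\{U_{a,n}(t),V_{a,n}(t)\}$ over $a$, where $n=N_a(t-1)$.
> 2. Pull $A_t$ and compute $W_t$ from (2).
> 3. If $W_t\ge1/\alpha$, reject and return $\tau=t$.

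In each round, every component of (2) is multiplied by $g_\lambda$ of the new observation, for some predictable $\lambda\in\Lambda$. Hence $W_t\le BW_{t-1}$. Under the null, $W$ is a nonnegative supermartingale with $W_0=1$, so BetUCB has level $\alpha$ by Ville's inequality.

**Theoretical Analysis**

**Theorem 4.1 (Upper Bound).** *For every alternative $\nu$ with a unique best arm, BetUCB satisfies*
$$\limsup_{\alpha\to0}\frac{\mathrm{Reg}_\alpha(\nu)}{\log\log(1/\alpha)}\le c(\nu).$$

The sum in $c(\nu)$ pays for ruling out the inferior arms. The term $s(Q_{a^*})/2$ pays for learning the bet on the best arm. The proof is in Appendix B.3.

### 4.2 Lower Bound for Fixed Instances

A family of level-$\alpha$ tests, one for each $\alpha$, is *consistent* if $\mathrm{Reg}_\alpha(\nu)=o(b^\varepsilon)$ for every $\varepsilon>0$ and every alternative with a unique best arm. BetUCB is consistent by Theorem 4.1.

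The lower bound must allow exceptional instances. Adding an atom to $\pi$ removes the term $s/2$ whenever that atom happens to be the optimal bet. To give "almost every instance" a meaning in this infinite-dimensional model, we use a finite-dimensional family through each instance.

Let $F$ be the relatively open face containing $\lambda_{a^*}$, and let $s=\dim F$. For $\lambda\in F$, let $\nu^\lambda$ be $\nu$ with $Q_{a^*}$ replaced by $dQ^\lambda=g_\lambda\,dP_{a^*}$. Let $F^*$ be the set of $\lambda\in F$ for which $a^*$ remains the unique best arm. It is a relatively open neighborhood of $\lambda_{a^*}$. We write $\mathrm{vol}_s$ for Lebesgue measure on $F$, which is counting measure when $s=0$.

**Theorem 4.2 (Lower Bound).** *Let $\nu$ be an alternative with a unique best arm, and suppose that the support of $Q_{a^*}$ spans $\mathbb R^d$. For every consistent family of tests and every $\varepsilon>0$,*
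$$\lim_{\alpha\to0}\mathrm{vol}_s\big\{\lambda\in F^*:\ \mathrm{Reg}_\alpha(\nu^\lambda)<(c(\nu^\lambda)-\varepsilon)\log b\big\}=0 .$$
*Consequently, $\limsup_{\alpha\to0}\mathrm{Reg}_\alpha(\nu^\lambda)/\log b\ge c(\nu^\lambda)$ for almost every $\lambda\in F^*$.*

The proof is in Appendix B.4. The spanning condition is automatic when $d=1$.

As an example, take Bernoulli arms with means $p_a$ and the null hypothesis that $p_a\le\mu_0$ for all $a$. Suppose that the largest mean $p_*$ is unique and lies in $(\mu_0,1)$. Writing $\mathrm{kl}$ for the Bernoulli divergence, we have
$$c(\nu)=\frac12+\sum_{a\ne a^*}\frac{\mathrm{kl}(p_*,\mu_0)-\mathrm{kl}(p_a,\mu_0)\mathbf 1\{p_a>\mu_0\}}{\mathrm{kl}(p_a,p_*)} .$$
This constant is attained for every such $p_*$ and is optimal for almost every such $p_*$.

## 5 Worst-Case Instances

The constant $c(\nu)$ can diverge as two arms approach each other. The next bound does not depend on the gaps and allows ties.

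**Theorem 5.1 (Upper Bound).** *For all $K\ge2$, all $\alpha\in(0,1)$ and every alternative $\nu$, BetUCB satisfies*
$$D^*\,\mathbb E_\nu\tau\le\bar b+C\big(\sqrt{K\bar b}+K\big),\qquad \bar b=b+2\log\log(e+1/D^*).$$
*In particular, $\mathrm{Reg}_\alpha(\nu)\le C\big(\sqrt{Kb}+K+\log\log(e+1/D^*)\big)$.*

**Theorem 5.2 (Lower Bound).** *There are $c_0,D_0>0$, depending only on $\mathcal X$ and $\mathcal C$, with the following property. For all $K\ge2$, $\alpha\le1/16$ and $0<\underline D\le D_0$, every level-$\alpha$ test satisfies*
$$\sup_{\nu:\,D^*\ge\underline D}\mathrm{Reg}_\alpha(\nu)\ge c_0\big(\sqrt{Kb}+K+\log\log(1/\underline D)\big).$$

The proofs are in Appendices B.2 and B.5. The lower bound applies even to tests that know $\underline D$, which BetUCB does not use. In this range of parameters, first-order optimality is therefore achievable uniformly over $\{D^*\ge\underline D\}$ if and only if
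$$K+\log\log(1/\underline D)=o(\log(1/\alpha)).$$

## 6 Conclusions and Discussions

We have determined the cost of multi-armed testing beyond the first order. The result is exact on almost every fixed instance and tight up to constants in the worst case. Three questions remain.

**Degenerate Instances** The exact constant is established for a unique best arm whose support spans $\mathbb R^d$. Theorem 5.1 needs neither condition.

**Structured Nulls** Our null hypothesis is a product over arms. A null that compares arms can force the oracle to mix them, and then (1) needs a replacement.

**Computation** BetUCB integrates and optimizes over $\Lambda$. We make no claim about its running time for large $d$.

## References

- Agrawal, S., Juneja, S., and Koolen, W. M. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- Agrawal, S. and Ramdas, A. On stopping times of power-one sequential tests: tight lower and upper bounds. Preprint, 2025.
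- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
- Chernoff, H. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- Cover, T. M. Universal portfolios. *Math. Finance*, 1991.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- Garivier, A., Hadiji, H., Ménard, P., and Stoltz, G. KL-UCB-switch. *JMLR*, 2022.
- Honda, J. and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- Hou, Y., Zhang, F., Du, C., Zhang, X., Pan, J., Pang, T., Du, C., Tan, V. Y. F., and Yang, Z. BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*, 2025.
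- Keener, R. Second order efficiency in the sequential design of experiments. *Ann. Statist.*, 1984.
- Kiefer, J. and Sacks, J. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*, 1963.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Lalley, S. P. and Lorden, G. A control problem arising in the sequential design of experiments. *Ann. Probab.*, 1986.
- Larsson, M., Ramdas, A., and Ruf, J. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Orabona, F. Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821, 2026.
- Pollak, M. Optimality and almost optimality of mixture stopping rules. *Ann. Statist.*, 1978.
- Pollak, M. and Siegmund, D. Approximations to the expected sample size of certain sequential tests. *Ann. Statist.*, 1975.
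- Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
- Sandoval, R. J., Waudby-Smith, I., and Jordan, M. I. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
- Zhang, T. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## A Related Works

**Sequential Testing** Chernoff (1959) and Kiefer and Sacks (1963) developed the first-order theory of sequential design. Keener (1984) and Lalley and Lorden (1986) refined it for finitely many hypotheses. For one source in a one-parameter exponential family, the term $\frac12\log\log(1/\alpha)$ is due to Pollak and Siegmund (1975) and Pollak (1978). The iterated logarithm for weak signals is due to Farrell (1964). Agrawal and Ramdas (2025) and Orabona (2026) study nonparametric rejection times for one source. The closest work is Sandoval et al. (2026), who combine betting with optimistic sampling and prove first-order optimality.

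**Bandits and Universal Prediction** The exploration term in (1), and the use of a Lai–Robbins (1985) bound at a stopping time, follow Hou et al. (2025). Our indices adapt those of Cappé et al. (2013) and Audibert and Bubeck (2009). Garivier et al. (2022) combine the two for ordinary mean rewards. Lemma C.1(a,b) is a known duality (Honda and Takemura, 2010; Larsson et al., 2025), which we prove for completeness. The mixtures follow Cover (1991), and their use in Lemma C.5(a) follows Agrawal et al. (2021). Tempered likelihoods are a standard tool in density estimation (Zhang, 2006). The redundancy lower bound adapts the volume argument of Rissanen (1984).

## B Proofs of Main Results

### B.1 Proof of Proposition 3.1

Identity (1) follows from $\tau=\sum_aN_a(\tau)$. Let $\mathbb P_0$ be the law under $(P_1,\dots,P_K)$. The likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_0$ after $t$ rounds is
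$$\exp\Big(\sum_a\sum_{i\le N_a(t)}\ell_a(X_{a,i})\Big)\le B^t .$$
This gives $\mathbb P_\nu(\tau\le n)\le\alpha B^n$. It also gives $\mathbb P_0(\tau<\infty)>0$, so $\mathbb M$ is well defined. By Wald's identity (Lemma D.1),
$$\mathrm{KL}(\mathbb P_\nu,\mathbb M)=\sum_aD_a\mathbb E_\nu N_a(\tau)+\log\mathbb P_0(\tau<\infty)\le\sum_aD_a\mathbb E_\nu N_a(\tau)-b .$$

Finally, consider the test that always pulls $a^*$, bets $\lambda_{a^*}$ and rejects at wealth $1/\alpha$. Its wealth at $\tau\wedge T$ is at most $B/\alpha$. Wald's identity gives $D^*\mathbb E[\tau\wedge T]\le b+\log B$, and we let $T\to\infty$. ∎

### B.2 Proof of Theorem 5.1

Fix $T\ge1$ and put $\sigma=\tau\wedge T$, $n_a=\mathbb EN_a(\sigma)$ and $H=D^*\mathbb E\sigma$. We bound both terms of (1) in terms of $H$ and then solve for $H$.

**Step 1: Redundancy.** Let $k\ge0$ be the least integer such that $m=2^k$ satisfies $mD^*\ge1$. Then $mD^*\le B$ and $k+2\le5\log(e+1/D^*)$. Since $W_\sigma\le B/\alpha$, equation (2) gives $\log W^{(k)}_\sigma\le\bar b+C$. Lemma C.6(b), concavity and $\log(1+x)\le\sqrt x$ yield
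$$\sum_aD_an_a\le\bar b+CK+dK\log(1+H/K)\le\bar b+CK+d\sqrt{KH}. \tag{3}$$

**Step 2: Exploration.** Put $\delta_a=1-\sqrt{D_a/D^*}$, so that $\Delta_a\le2\delta_aD^*$. Put $\varepsilon=\sqrt{K/H}$. Arms with $\delta_a\le\varepsilon$ contribute at most $2\varepsilon H$ to $\sum_a\Delta_an_a$. The first $K$ rounds contribute at most $K\log B$.

For $t>K$, define
$$\mathcal U_t=\{\exists n:\ U_{a^*,n}(t)<D^*\},\qquad Z_t=\Big(1-\inf_n\sqrt{V_{a^*,n}(t)/D^*}\Big)_+ .$$
Suppose that $A_t=a$ with $\delta_a>\varepsilon$, and let $n=N_a(t-1)$. At least one of the following holds:

1. $\mathcal U_t$ occurs.
2. $Z_t>\delta_a/3$.
3. $\sqrt{\hat D_{a,n}}\ge\sqrt{D_a}+\delta_a\sqrt{D^*}/3$.
4. $\frac{16B}n\log_+\frac t{Kn}\ge\delta_a^2D^*/9$.

Otherwise the index of $a^*$ would be at least $(1-\delta_a/3)^2D^*$ and the index of $a$ would be strictly smaller.

Case 1 contributes at most $2\log B$, by Lemma C.5(a).

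In Case 2, the round costs at most $6D^*Z_t\mathbf 1\{Z_t>\varepsilon/3\}$. By Lemma C.5(b), the total contribution is at most
$$6D^*\sum_{t>K}\Big(\frac\varepsilon3\mathbb P(Z_t>\varepsilon/3)+\int_{\varepsilon/3}^\infty\mathbb P(Z_t>\delta)\,d\delta\Big)\le\frac{CK}\varepsilon .$$

Each value of $n$ occurs at most once among the pulls of $a$. By Lemma C.4, Case 3 therefore occurs at most $C/(\delta_a^2D^*)$ times in expectation for arm $a$. Its total contribution is at most $CK/\varepsilon$.

In Case 4, $\log_+x\le x$ and $t\le\sigma$ give $n\le12\delta_a^{-1}\sqrt{B\sigma/(KD^*)}$. Its total contribution is at most $24\,\mathbb E\sqrt{BKD^*\sigma}\le24\sqrt{BKH}$.

Altogether,
$$\sum_a\Delta_an_a\le C\big(\sqrt{KH}+K\big). \tag{4}$$

**Step 3: Solving for the stopping time.** Adding (3) and (4) gives $H\le\bar b+CK+C\sqrt{KH}$. Since $H$ is finite, this implies $H\le\bar b+C(\sqrt{K\bar b}+K)$. Letting $T\to\infty$ proves the first claim. The second follows from $\sqrt{K\bar b}\le\sqrt{Kb}+K+(\bar b-b)$. ∎

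### B.3 Proof of Theorem 4.1

By Theorem 5.1, $\log\mathbb E\tau\le\log b+O(1)$. In this proof, $O(1)$ terms may depend on everything except $\alpha$.

**Step 1: Exploration.** Fix $a\ne a^*$. Choose $\delta\in(0,1)$ with $u=(1-\delta)^2D^*>D_a$, and choose $0<\kappa<\mathcal K(Q_a,u)$. Such a $\kappa$ exists by Lemma C.2.

Suppose that $A_t=a$ with $K<t\le\tau$, and let $n=N_a(t-1)$. Then $\mathcal U_t$ occurs, or $Z_t>\delta$, or $U_{a,n}(t)\ge u$. By Lemma C.5, the first two cases occur $O(1)$ times in expectation. In the third case,
$$\mathcal K(\hat Q_{a,n},u)\le\kappa\qquad\text{or}\qquad n\kappa\le\log\big((n+1)\tau\log^2\tau\big). \tag{5}$$

By Lemma C.2, the set $\{Q:\mathcal K(Q,u)\le\kappa\}$ is weakly closed, and it omits $Q_a$. It therefore misses a neighborhood of $Q_a$ defined by the means of finitely many bounded continuous functions. By Hoeffding's inequality, the first event in (5) has exponentially small probability in $n$, so it contributes $O(1)$ pulls.

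The second event in (5) forces $n\le(1+\delta)\kappa^{-1}\log\tau+O(1)$. Jensen's inequality gives $\mathbb EN_a(\tau)\le(1+\delta)\kappa^{-1}\log b+O(1)$. Let $\kappa\uparrow\mathcal K(Q_a,u)$ and then $\delta\downarrow0$. By lower semicontinuity,
$$\limsup_{\alpha\to0}\frac{\mathbb EN_a(\tau)}{\log b}\le\frac1{\mathcal K(Q_a,D^*)}<\infty. \tag{6}$$

**Step 2: Redundancy.** Apply Lemma C.6(a) at $\tau\wedge T$, where $W^{\mathrm F}\le2B/\alpha$, and let $T\to\infty$. This gives
$$\sum_aD_a\mathbb EN_a(\tau)-b\le\sum_a\frac{s(Q_a)}2\log\big(1+\mathbb EN_a(\tau)\big)+O(1).$$
The best arm contributes at most $\frac12s(Q_{a^*})\log b+O(1)$. By (6), the other arms contribute $O(\log\log b)$. Substituting this bound and (6) into (1) proves the theorem. ∎

### B.4 Proof of Theorem 4.2

**Step 1: The family $\nu^\lambda$.** Write $P=P_{a^*}$. The linear function $\lambda\mapsto\mathbb E_P\langle\lambda,X\rangle$ is nonpositive on $\Lambda$ and vanishes at $\lambda_{a^*}$. It therefore vanishes on $F$, so every $Q^\lambda$ is a probability distribution.

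By the same argument, the functions $g_\lambda$ with $\lambda\in F$ have the same zeros. Hence the distributions $Q^\lambda$ are mutually absolutely continuous.

For $\lambda'\in\Lambda$, we have $\mathbb E_{Q^\lambda}[g_{\lambda'}/g_\lambda]\le\mathbb E_Pg_{\lambda'}\le1$. By Jensen's inequality, $\lambda$ is an optimal bet for $Q^\lambda$. It is unique by strict concavity and the spanning condition. Thus $s(Q^\lambda)=s$, and $D(Q^\lambda)=\mathbb E_P[g_\lambda\log g_\lambda]$ is continuous in $\lambda$.

All the instances $\nu^\lambda$ share the same null distributions, and hence the same measure $\mathbb M$.

**Step 2: The best arm is sampled early.** Put $n=\lfloor b/(4\log B)\rfloor$ and
$$E_a=\{\tau>2n,\ N_a(2n)>n\}.$$
These events are disjoint. Consider any alternative $\nu'$ with unique best arm $a$. Proposition 3.1 gives $\mathbb P_{\nu'}(\tau\le2n)\le\sqrt\alpha$. If $\tau>2n$ and $E_a$ fails, inferior arms are pulled at least $n$ times. By (1), consistency and Markov's inequality,
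$$\mathbb P_{\nu'}(E_a^c)=o(b^{\eta-1})\qquad\text{for every }\eta>0. \tag{7}$$

**Step 3: Exploration.** Fix $\lambda\in F^*$, and in this step write $D^*=D(Q^\lambda)$. Take $a\ne a^*$ with $\mathcal K(Q_a,D^*)<\infty$, and let $Q'$ attain this infimum. Let $x'$ maximize $\ell'=\log g_{\lambda_{Q'}}$ on $\mathcal X$.

We have $\ell'(x')>D^*$. Otherwise $\ell'=D^*$ would hold $Q'$-almost surely, hence $Q_a$-almost surely, contradicting $D_a<D^*$. So, for $\eta\in(0,1)$, the distribution $Q''=(1-\eta)Q'+\eta\delta_{x'}$ satisfies
$$D(Q'')>D^*,\qquad \mathrm{KL}(Q_a,Q'')\le\mathcal K(Q_a,D^*)-\log(1-\eta).$$

Replace $Q_a$ by $Q''$ in $\nu^\lambda$. By (7), the probability of $E_{a^*}$ tends to $1$ before this change and is $o(b^{\eta-1})$ after it. Lemma D.3 at $\tau\wedge2n$ gives
$$\mathbb E_{\nu^\lambda}N_a(\tau)\,\mathrm{KL}(Q_a,Q'')\ge(1-\eta-o(1))\log b .$$
Letting $\eta\downarrow0$,
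$$\liminf_{\alpha\to0}\frac{\mathbb E_{\nu^\lambda}N_a(\tau)}{\log b}\ge\frac1{\mathcal K(Q_a,D^*)}. \tag{8}$$
If $s=0$, this finishes the proof, because the redundancy is nonnegative.

**Step 4: Redundancy.** Suppose that $s\ge1$. The matrix $\Sigma=\mathbb E_P[XX^\top]$ is invertible, and $\mathbb E_{Q^\lambda}X=\mathbb E_PX+\Sigma\lambda$. Hence
$$\hat\lambda=\Sigma^{-1}\Big(\frac1n\sum_{i\le n}X_{a^*,i}-\mathbb E_PX\Big)$$
has mean $\lambda$ and mean squared error $O(1/b)$ under $\nu^\lambda$.

Put $r=b^{-1/2}\log b$ and $\mathcal A_\lambda=E_{a^*}\cap\{\|\hat\lambda-\lambda\|\le r\}$. This event is determined by the stopped history. By (7) and Chebyshev's inequality, $\mathbb P_{\nu^\lambda}(\mathcal A_\lambda)\to1$ for each $\lambda\in F^*$.

Fubini's theorem gives $\int_F\mathbb M(\mathcal A_\lambda)\,d\lambda\le(2r)^s$. The set
$$S_\alpha=\{\lambda\in F:\ \mathbb M(\mathcal A_\lambda)>(2r)^s\log b\}$$
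therefore has volume at most $1/\log b$. For $\lambda\in F^*\setminus S_\alpha$, Proposition 3.1 and Lemma D.3 bound the redundancy from below by
$$\mathbb P_{\nu^\lambda}(\mathcal A_\lambda)\log\frac1{(2r)^s\log b}-\log2=\Big(\frac s2-o(1)\Big)\log b. \tag{9}$$

**Step 5: Combining the bounds.** By (1), (8) and (9), the indicator of
$$\big\{\lambda\in F^*\setminus S_\alpha:\ \mathrm{Reg}_\alpha(\nu^\lambda)<(c(\nu^\lambda)-\varepsilon)\log b\big\}$$
tends to zero pointwise. Dominated convergence and $\mathrm{vol}_s(S_\alpha)\to0$ prove the first claim. Convergence in measure gives almost-everywhere convergence along a subsequence, which proves the second. ∎

### B.5 Proof of Theorem 5.2

Constants in this proof depend on $\mathcal X$ and $\mathcal C$. Choose a mean-zero distribution $P$ whose support spans $\mathbb R^d$. Choose $\lambda_0\in\Lambda\setminus\{0\}$ such that $Y=\langle\lambda_0,X\rangle$ satisfies $|Y|\le1/2$. Put $v=\mathbb E_PY^2\in(0,1/4]$ and $D_0=v^2/9$.

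For $\theta\in[0,1]$, let $dQ^\theta=(1+\theta Y)\,dP$. As in Step 1 of Appendix B.4, its growth rate is $\phi(\theta)=\mathbb E_P[(1+\theta Y)\log(1+\theta Y)]$. We have $\phi(0)=\phi'(0)=0$ and $\phi''\ge2v/3$. Bounding KL by the $\chi^2$ divergence, we obtain
$$\phi(\theta)\ge v\theta^2/3,\qquad \phi'(1/2)\ge v/3,\qquad \mathrm{KL}(Q^\theta,Q^{\theta'})\le2v(\theta-\theta')^2 .$$

Let $R$ be the supremum in the theorem, which we may assume finite. Extend the sampling rule arbitrarily beyond $\tau$.

**Step 1: The term $K$.** Let $n=\lfloor K/2\rfloor$. When all arms have law $P$, some arm $a$ is pulled during the first $n$ rounds with probability at most $1/2$. With probability at least $1/2-\alpha$, the test then neither stops nor pulls $a$ in these rounds. This event has the same probability when arm $a$ is changed to $Q^1$. By Proposition 3.1, $R\ge\frac v3n(\frac12-\alpha)$.

**Step 2: The term $\sqrt{Kb}$.** By Step 1, we may assume that $K\le b$. Put $n=\lceil b\rceil$ and $\varepsilon=\frac14\sqrt{K/n}$. When all arms have law $Q^{1/2}$, some arm satisfies $\mathbb EN_a(n)\le n/K$.

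Change this arm to $Q^{1/2+\varepsilon}$. The divergence between the laws of the first $n$ rounds is at most $2v\varepsilon^2n/K\le1/32$. By Pinsker's inequality, $\mathbb EN_a(n)\le5n/8$ in the new instance.

Each likelihood ratio against $P$ is at most $3/2$, so $\mathbb P(\tau<n)\le\alpha(3/2)^{n-1}\le\sqrt\alpha\le1/4$. The expected number of inferior pulls up to $\tau$ is thus at least $n/8$. Each has gap at least $v\varepsilon/3$, so $R\ge v\sqrt{Kb}/96$.

**Step 3: The iterated logarithm.** Put $\rho=12(b+R)$ and $\theta_j=\rho^{-j/2}$. Keep the indices $j\ge0$ with $\rho^j\le\underline D^{-1/2}$. Their number $J$ is at least $\log(1/\underline D)/(2\log\rho)$.

In instance $j$, arm 1 has law $Q^{\theta_j}$ and the other arms have law $P$. These instances satisfy $D^*\ge\underline D$ and share the same $\mathbb M$. Consider the disjoint events
$$\mathcal A_j=\{\rho^j<vN_1(\tau)\le\rho^{j+1}\}.$$

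Since $\phi(\theta_j)\mathbb E_jN_1(\tau)\le b+R$, Markov's inequality gives $\mathbb P_j(vN_1(\tau)>\rho^{j+1})\le1/4$. The event $\{\tau<\infty,\ vN_1(\tau)\le\rho^j\}$ involves at most $\rho^j/v$ observations of arm 1, and its null probability is at most $\alpha$. By the Cauchy–Schwarz inequality, its probability in instance $j$ is at most
$$\big(\alpha(1+v\theta_j^2)^{\rho^j/v}\big)^{1/2}\le\sqrt{e/16}.$$
Hence $\mathbb P_j(\mathcal A_j)\ge1/3$ for every $j$.

Some $j$ has $\mathbb M(\mathcal A_j)\le1/J$. Proposition 3.1 and Lemma D.3 give $R\ge\frac13\log J-\log2$, and therefore
$$\log\log(1/\underline D)\le3R+4\log2+\log\log\rho .$$
By Steps 1 and 2, $R$ is at least a constant times $\sqrt b$. The right side is thus at most a constant times $R$. Combining the three steps proves the theorem. ∎

## C Supporting Propositions

For a distribution $Q$, write $\ell=\log g_{\lambda_Q}$ and $R_\lambda=g_\lambda/g_{\lambda_Q}$. Both are well defined $Q$-almost surely. For independent $X_i\sim Q$, put $L_n(\lambda)=\sum_{i\le n}\log R_\lambda(X_i)$.

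### C.1 Optimal Bets

**Lemma C.1.** *For every distribution $Q$ on $\mathcal X$:*

(a) $\mathbb E_QR_\lambda\le1$ *for all* $\lambda\in\Lambda$.

(b) *There is a null $P$ with* $dQ=g_{\lambda_Q}dP$.

(c) $\log\mathbb E_Qe^{z(\ell-D(Q))}\le Bz^2D(Q)$ *for* $|z|\le1$.

*Proof.* (a) Optimality gives $\mathbb E_Q[t^{-1}\log(1+t(R_\lambda-1))]\le0$. For $t\le1/2$ the integrand is at least $-2$. Apply Fatou's lemma as $t\downarrow0$.

(b) By (a) with $\lambda=0$, the measure $dP'=dQ/g_{\lambda_Q}$ has mass $1-r\le1$. Put $w=\int x\,dP'$. Part (a) says that $\langle\lambda,w\rangle\le r$ on $\Lambda$.

We claim that $w+r\,\mathrm{conv}(\mathcal X)$ meets the polar cone of $\mathcal C$. Otherwise, separation gives a nonzero $\lambda\in\mathcal C$ with $\langle\lambda,w+rx\rangle>0$ for all $x\in\mathcal X$. Rescale it so that $\min_x\langle\lambda,x\rangle=-1$. Then $\lambda\in\Lambda$ and $\langle\lambda,w\rangle>r$, a contradiction.

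Hence $P=P'+rP''$ is null for some distribution $P''$ on $\mathcal X$. Since $\int g_{\lambda_Q}dP\le1=\int g_{\lambda_Q}dP'$, the function $g_{\lambda_Q}$ vanishes $rP''$-almost everywhere. This proves (b).

(c) Part (a) gives $\mathbb E_Q[e^{-\ell}-1+\ell]\le D(Q)$. For $y\le\log B$ and $|z|\le1$,
$$e^{zy}-1-zy\le z^2(e^{|y|}-1-|y|)\le Bz^2(e^{-y}-1+y).$$
For $y\ge0$, the last step uses $e^y-1-y\le1-e^y+ye^y$, which holds term by term in the power series. Therefore $\mathbb E_Qe^{z\ell}\le1+zD(Q)+Bz^2D(Q)$. ∎

**Lemma C.2.** *In the weak topology, $D$ is upper semicontinuous and $\mathcal K$ is jointly lower semicontinuous. The maximum defining $U_{a,n}(t)$ is attained, as is the infimum defining $\mathcal K$ when it is finite. If $D(Q)<u$, then $\mathcal K(Q,u)>0$.*

*Proof.* The map $(Q,\lambda)\mapsto\mathbb E_Q\log g_\lambda$ is the infimum over $j$ of the continuous maps $\mathbb E_Q\max\{\log g_\lambda,-j\}$. It is thus upper semicontinuous, and so is its maximum over the compact set $\Lambda$. The remaining claims follow because the distributions on $\mathcal X$ form a compact set, KL is jointly lower semicontinuous, and KL vanishes only on the diagonal. ∎

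### C.2 Concentration of Growth Rates

The usual comparison between a mixture and the best bet loses $d\log n$, which would cost $K\log(1/D^*)$ in Theorem 5.1. The next lemma avoids this loss. The volume in it depends on $Q$, but it cancels in both applications.

**Lemma C.3 (Local Volume).** *For every $Q$ and $n\ge1$, there is a convex set $G\subset\Lambda$ of positive volume such that*
$$\mathbb E\int_\Lambda e^{L_n(\lambda)/2}d\lambda\le2^d(1+d!)\,\mathrm{vol}(G).$$
*Moreover, $\mathbb E_QR_\lambda^{-1/2}\le1+\frac3{2n}$ and $\mathbb E_Q\log R_\lambda\ge-\frac3n$ for all $\lambda\in G$.*

*Proof.* The function $h(\lambda)=1-\mathbb E_Q\sqrt{R_\lambda}$ is convex, takes values in $[0,1]$ and vanishes at $\lambda_Q$. Put $G_0=\{h\le1/n\}$ and $G=(G_0+\lambda_Q)/2$.

By convexity, $G_0$ contains $\lambda_Q+(\Lambda-\lambda_Q)/n$, so it has positive volume. Also, $\{h\le y/n\}\subset\lambda_Q+y(G_0-\lambda_Q)$ for $y\ge1$. Hence
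$$\mathbb E\int e^{L_n/2}\le\int e^{-nh}=\int_0^\infty e^{-y}\,\mathrm{vol}\{nh\le y\}\,dy\le(1+d!)\,\mathrm{vol}(G_0).$$
This proves the first claim, since $\mathrm{vol}(G_0)=2^d\mathrm{vol}(G)$.

Let $\lambda=(\lambda'+\lambda_Q)/2$ with $\lambda'\in G_0$, and put $y=\sqrt{R_{\lambda'}}$. Then
$$R_\lambda^{-1/2}\le\frac2{1+y}\le1+\frac{1-y}2+\frac{(1-y)^2}2 .$$
By Lemma C.1(a), $\mathbb E_Q(1-y)^2\le2h(\lambda')$. Thus $\mathbb E_QR_\lambda^{-1/2}\le1+\frac32h(\lambda')$. The last claim follows from Jensen's inequality. ∎

**Lemma C.4 (Overestimation).** *For every arm $a$ and every $y>0$,*
$$\sum_{n\ge1}\mathbb P\Big(\sqrt{\hat D_{a,n}}\ge\sqrt{D_a}+y\Big)\le\frac C{y^2}.$$

*Proof.* Take $Q=Q_a$, let $\hat\lambda$ maximize $L_n$, and let $G$ be as in Lemma C.3. Restrict the integral to $(\hat\lambda+G)/2$. Concavity of $L_n$ and Jensen's inequality give
$$\int_\Lambda e^{L_n/2}\ge2^{-d}e^{L_n(\hat\lambda)/4}\int_Ge^{L_n/4}\ge\frac{2^{-d}\,\mathrm{vol}(G)\,e^{L_n(\hat\lambda)/4}}{\mathrm{avg}_G\,e^{-L_n/4}} .$$
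By Lemma C.3, the denominator has expectation at most $e^{3/4}$. Rearranging, taking square roots and applying the Cauchy–Schwarz inequality yields
$$\mathbb E\,e^{L_n(\hat\lambda)/8}\le\big(4^d(1+d!)\,e\big)^{1/2}. \tag{10}$$

Now $n\hat D_{a,n}=\sum_{i\le n}\ell(X_i)+L_n(\hat\lambda)$. On the event in the lemma, either $L_n(\hat\lambda)\ge ny^2/2$ or
$$\sum_{i\le n}(\ell(X_i)-D_a)\ge n\big(2y\sqrt{D_a}+y^2/2\big).$$
By (10), the first case has probability at most $Ce^{-ny^2/16}$. For the second, apply Lemma C.1(c) with $z=\min\{1,y/(B\sqrt{D_a})\}$, taking $z=1$ if $D_a=0$. The Chernoff bound is then at most $e^{-ny^2/B}$. Summing over $n$ completes the proof. ∎

**Lemma C.5 (Underestimation).** *With $\mathcal U_t$ and $Z_t$ as in Appendix B.2:*

(a) $\sum_{t>K}\mathbb P(\mathcal U_t)\le2$.

(b) $\sum_{t>K}\mathbb P(Z_t>\delta)\le CK/(D^*\delta^2)$ *for all* $\delta>0$.

*Proof.* Put $Y(x)=D^*-\ell_{a^*}(x)$ and $Y_i=Y(X_{a^*,i})$. The $Y_i$ have mean zero, and
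$$\sum_{i\le n}Y_i\ge n(D^*-\hat D_{a^*,n}). \tag{11}$$

(a) Let $x_0$ minimize $Y$ on $\mathcal X$. If $Y(x_0)=0$, then all $Y_i$ vanish almost surely, and $\mathcal U_t$ has probability zero by (11). Otherwise put $\Gamma=[0,-1/Y(x_0)]$.

Suppose that $U_{a^*,n}(t)<D^*$. By (11), $Y_i>0$ for some $i\le n$. Apply Lemma C.1(b) to the empirical law of $Y_1,\dots,Y_n$, with sample space $\{Y(x_0),Y_1,\dots,Y_n\}$ and cone $[0,\infty)$. Let $\gamma\in\Gamma$ be the optimal bet in this problem.

Form $Q'$ by reweighting $\hat Q_{a^*,n}$ by $1/(1+\gamma Y)$ and placing the remaining mass at $x_0$. The law of $Y$ under $Q'$ is the null distribution given by that lemma. Thus $\mathbb E_{Q'}Y\le0$ and $D(Q')\ge D^*$. Since $U_{a^*,n}(t)<D^*$,
$$\sum_{i\le n}\log(1+\gamma Y_i)\ge n\,\mathrm{KL}(\hat Q_{a^*,n},Q')>\log\big((n+1)t\log^2t\big).$$

Let $M_n$ be the average of $\prod_{i\le n}(1+\gamma'Y_i)$ over $\gamma'\in\Gamma$. This is a nonnegative martingale with $M_0=1$. Moving a fraction $\beta$ of the way from $\gamma$ to an endpoint of $\Gamma$ multiplies each factor by at least $1-\beta$. Hence
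$$M_n\ge\prod_{i\le n}(1+\gamma Y_i)\int_0^1(1-\beta)^nd\beta>t\log^2t .$$
Ville's inequality gives $\mathbb P(\mathcal U_t)\le1/(t\log^2t)$. The sum over $t\ge3$ is less than $2$.

(b) For $j\ge0$, put
$$y_j=\delta\sqrt{D^*}+\sqrt{\frac{16B}{2^{j+1}}\log_+\frac t{K2^{j+1}}}.$$
If $Z_t>\delta$, then $\sqrt{\hat D_{a^*,n}}<\sqrt{D^*}-y_j$ for some $j$ and some $n\in[2^j,2^{j+1})$. This requires $y_j<\sqrt{D^*}$. By (11), it implies $\sum_{i\le n}Y_i>ny_j\sqrt{D^*}$.

Take $z=y_j/(2B\sqrt{D^*})\le1$. By Lemma C.1(c), $\exp(z\sum_{i\le n}Y_i-nBz^2D^*)$ is a supermartingale. Ville's inequality bounds the probability for a given $j$ by
$$\exp\Big(-\frac{2^jy_j^2}{4B}\Big)\le\Big(\frac{K2^{j+1}}t\Big)^2\exp\Big(-\frac{2^j\delta^2D^*}{4B}\Big).$$
Since $\sum_j4^je^{-2^jx}\le C/x^2$, we obtain $\mathbb P(Z_t>\delta)\le\min\{1,A^2/t^2\}$ with $A=CK/(D^*\delta^2)$. The sum over $t$ is at most $2A$. ∎

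### C.3 Growth of the Wealth

**Lemma C.6.** *Let $\sigma$ be a bounded stopping time and put $n_a=\mathbb EN_a(\sigma)$.*

(a) *For a constant $C_\nu$ that does not depend on $\sigma$,*
$$\mathbb E\log W^{\mathrm F}_\sigma\ge\sum_a\Big(D_an_a-\frac{s(Q_a)}2\log(1+n_a)\Big)-C_\nu .$$

(b) *For $m=2^k$,*
$$\mathbb E\log W^{(k)}_\sigma\ge\sum_a\Big(D_an_a-mD_a-d\log\big(1+n_a/m\big)-C\Big).$$

*Proof.* Fix an arm $a$ and write $N=N_a(\sigma)$.

(a) The face of $\lambda_a$ contains an $s(Q_a)$-dimensional ball of some radius $r_0>0$ centered at $\lambda_a$. For $\lambda_a+z$ in this ball, $g_{\lambda_a\pm z}\ge0$ gives $|\langle z,x\rangle|\le g_{\lambda_a}(x)$.

Restrict the integral to the concentric ball of radius $r_0/(2\sqrt{N+1})$. There, $y=\langle z,x\rangle/g_{\lambda_a}(x)$ satisfies $y^2\le1/(4(N+1))$ and $\log(1+y)\ge y-y^2$. The linear term averages to zero over the ball. The $\pi$-mass of the ball is at least a constant times $(N+1)^{-s(Q_a)/2}$.

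By Jensen's inequality, the logarithm of the factor of arm $a$ is at least
$$\sum_{i\le N}\ell_a(X_{a,i})-\frac{s(Q_a)}2\log(N+1)-C_\nu .$$
Take expectations using Wald's identity and concavity of the logarithm, and sum over the arms.

(b) Take $Q=Q_a$, and let $G$ be the set from Lemma C.3 with $n=m$. The logarithm of the factor of arm $a$ equals
$$\sum_{m<i\le N}\ell_a(X_{a,i})+\log\int_\Lambda\exp\Big(\frac{L_m(\lambda)}2+\sum_{m<i\le N}\log R_\lambda(X_{a,i})\Big)d\lambda-\log\int_\Lambda e^{L_m(\lambda)/2}d\lambda .$$
This identity also holds when $N\le m$, where both sides are zero.

By Wald's identity, the first term has expectation at least $D_a(n_a-m)$.

For the second term, put $\beta=1/(1+n_a/m)$ and restrict the integral to $\lambda_a+\beta(G-\lambda_a)$. On this set, $\mathbb E_Q\log R_\lambda\ge-3\beta/m$ by concavity. Jensen's inequality and Wald's identity bound the expectation of the second term from below by
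$$\log\mathrm{vol}(G)+d\log\beta-\frac{3\beta}2-\frac{3\beta n_a}m\ \ge\ \log\mathrm{vol}(G)+d\log\beta-5 .$$

By Lemma C.3 and Jensen's inequality, the subtracted logarithm has expectation at most $\log\mathrm{vol}(G)+C$. The volumes cancel, and summing over the arms proves (b). ∎

## D Supporting Lemmas

The following facts are standard; see Lattimore and Szepesvári (2020).

**Lemma D.1 (Wald's identity).** *If $\sigma$ is a stopping time with finite mean, $f$ is $Q_a$-integrable and $m\ge0$ is an integer, then*
$$\mathbb E\sum_{m<i\le N_a(\sigma)}f(X_{a,i})=\mathbb E_{Q_a}[f]\ \mathbb E(N_a(\sigma)-m)_+ .$$

This holds because the event $\{N_a(\sigma)\ge i\}$ is independent of $X_{a,i}$.

**Lemma D.2 (Ville's inequality).** *A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists n:M_n\ge x)\le1/x$ for every $x>0$.*

**Lemma D.3 (Change of measure).** *For probability measures $\mathbb P,\mathbb P'$ and an event $E$,*
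$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 .$$
*If $\mathbb P$ and $\mathbb P'$ are the laws of the history up to a bounded stopping time $\sigma$, under the same sampling rule and the instances $(Q_a)$ and $(Q'_a)$, then*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_a\mathbb E_{\mathbb P}N_a(\sigma)\,\mathrm{KL}(Q_a,Q_a').$$
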